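# Collusion-Proof Mechanism Design for Collaborative Normal Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ strategic agents who pay to sample from a normal distribution and share data in order to estimate its mean. Chen, Zhu and Kandasamy gave an individually rational mechanism for this problem that deters any single agent from deviating, with social penalty at most twice the global minimum. We strengthen both the incentive guarantee and the efficiency guarantee. For every $k\le 3m/5$, we construct an individually rational mechanism that deters every coalition of at most $k$ agents. Colluders may pool samples, fabricate submissions together, exchange their allocations and make side payments. The social penalty is at most $1+1/\max\{7,\,2\ln(m/k)\}\le 8/7$ times the global minimum. Three hardness results complement this theorem. Under a mild condition on the sample size, an excess of order $1/\ln(m/k)$ is unavoidable. Coalitions containing a sufficiently large constant fraction of the agents cannot be deterred. Finally, when samples are large, no translation-equivariant mechanism withstands even pairs of agents.

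## 1 Introduction

Organizations that need the same data can save money by dividing the work of collecting it. Each would nevertheless prefer that the others do the work, and counting contributions does not help when data can be fabricated. Chen, Zhu and Kandasamy [1] formalized this problem for normal mean estimation. Their mechanism, C3D, degrades what an agent receives according to how far her submission lies from those of her peers. Their main theorem says that C3D is Nash incentive compatible (NIC), individually rational (IR), and within a factor 2 of the minimum social penalty.

NIC concerns only agents who deviate alone. Since data is free to copy, joint deviations are particularly easy. Two agents can split the cost of one contribution and both use the allocation it earns. They can also coordinate their submissions, so that each vouches for the other. We ask whether such behavior can be prevented, and at what cost.

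**Contributions:** (i) In §2, we extend the model of [1] to joint deviations. (ii) In §3, we give a mechanism that resists coalitions of up to $3m/5$ agents and lowers the factor 2 to at most $8/7$. (iii) In §4, we show that its dependence on the coalition size has the optimal order, and we identify what no mechanism can achieve.

### 1.1 Summary of main results

**Formalism:** We keep the penalties and the efficiency benchmark of [1]. A mechanism is *$k$-collusion-proof* if no group of at most $k$ agents can lower its total penalty, even with unrestricted communication inside the group. For every $k\ge1$ this implies NIC.

**Theorems 1 and 2 (informal):** *For $k\le 3m/5$, there is a $k$-collusion-proof and IR mechanism within a factor $8/7$ of the global minimum. Unless samples are very small, the best possible factor is $1+\Theta(1/\ln(m/k))$.*

**Proof techniques:** We first deter one known coalition. We hide the outsiders' mean behind noise that the coalition can remove only with the help of its own data. We then combine the rules for all coalitions, using a coarse function of the submitted means to select among them. Since agents evaluate their error in the worst case over the mean, each coalition has to reckon with the rule designed for it. Honest agents face only one rule at a time, so the costs of the exponentially many rules do not add up. The main difficulty is to prevent a coalition from exploiting the selection step while keeping the equilibrium exact.

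### 1.2 Related Work

The closest work is [1]. From it we take the model, the use of corruption as an incentive, and the use of increasingly diffuse normal priors to bound the risk of a deviation. That paper also obtains factors at or near 1 when agents either cannot misreport or cannot choose their estimator. We impose neither restriction. Clinton et al. [2] treat unequal collection costs and, as we do, return an estimate rather than a dataset. Clinton et al. [3] use two-sample statistics to go beyond normal data. All of these guarantees concern unilateral deviations. To our knowledge, 2 is the best published general bound for the unrestricted model of [1], and no published mechanism for that model resists collusion.

Requiring that no coalition improve its total utility follows Goldberg and Hartline [4]. Collusion is a known obstacle in peer prediction [5] and in forecast elicitation [6].

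Our way of combining rules adapts an idea from ambiguous mechanisms and contracts [7, 8]. A worst-case agent can be disciplined by a family of rules that agree in value on the recommended action but deter different deviations. Here there is one fully published mechanism, and the unknown mean supplies the ambiguity.

Using an agent's own data to decode a message is in the spirit of Wyner–Ziv coding [9]. The function $v$ in §3 is the estimation error of the binary-input Gaussian channel [10]. Our lower bound uses the differential inequality method of Hodges and Lehmann [11].

## 2 Problem Setup

There are $m\ge2$ agents. Each can draw independent samples from $\mathcal N(\mu,\sigma^2)$ at cost $c$ per sample. Only $\mu\in\mathbb R$ is unknown.

**Mechanisms and strategies:** A strategy for agent $i$ is a triple $s_i=(n_i,f_i,h_i)$. She collects a dataset $X_i$ of $n_i$ points and submits $Y_i=f_i(X_i)$. A published mechanism $M$ maps the submissions to allocations $A_1,\dots,A_m$. She then estimates $\mu$ by $h_i(X_i,Y_i,A_i)$. All maps are measurable and may be randomized. Her penalty and the social penalty are

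$$p_i(M,s)=\sup_{\mu\in\mathbb R}\mathbb E_\mu\big[(h_i-\mu)^2\big]+cn_i,\qquad P(M,s)=\sum_i p_i(M,s).$$

**Units and benchmarks:** As in [1], we take $n=\sigma/\sqrt{cm}$ to be a positive integer. Let $N=mn$. We measure $\mu$ in units of $\sigma/\sqrt N$ and penalties in units of $\sigma^2/N$, so that

$$\sigma^2=N,\qquad c=1/n.$$

If $tN$ points are collected in total, their cost is $mt$. Every agent's maximum risk is then at least $1/t$, because the sample mean is minimax. Hence the global minimum of $P$ is $2m$, attained by pooling at $t=1$. An agent working alone has penalty at least $2\sqrt m$.

**Joint deviations:** In a joint deviation, a coalition $S$ acts as a single player while everyone else follows $s$.

- It collects $q$ points. The number $q$ may be random, but is chosen before any data is seen.
- It computes all its members' submissions from these points.
- It computes each member's estimate from its points, its submissions and all its members' allocations.

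It may use shared randomness throughout. Its total penalty is the sum of its members' maximum risks plus $c\,\mathbb Eq$.

**Desiderata:** We want the following of a mechanism $M$ and a recommended profile $s$.

1. *$k$-collusion-proofness:* no $S$ with $|S|\le k$ has a joint deviation with total penalty below $\sum_{i\in S}p_i(M,s)$. Thus, whatever side payments are made, no member can gain unless another loses.
2. *Individual rationality:* $p_i(M,s)\le2\sqrt m$ for all $i$.
3. *Efficiency:* the penalty ratio $\mathrm{PR}(M,s)=P(M,s)/(2m)$ is small.

## 3 Method and Results

Fix an integer $1\le k\le3m/5$ and let

$$\varepsilon=\min\Big\{\frac27,\ \frac1{\ln(m/k)}\Big\}.$$

Write $y_i$ for the mean of $Y_i$, with $y_i=0$ if $Y_i$ is empty. Write $\bar y$ for the average of $y_1,\dots,y_m$.

**The rule for one coalition:** Let $1\le|S|\le k$, and put $\alpha=|S|/m$ and $\beta=1-\alpha$. Let $U$ and $W$ be the averages of the $y_i$ inside and outside $S$, respectively. The estimate $\hat\mu_S$ depends on $W$ only through a corrupted version $V$.

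- *Sign noise*, used with probability $\pi$. Draw a uniform sign $B$ and set
$$V=W+bB,\qquad \hat\mu_S=U+\beta\Big(V-U-b\tanh\big(\alpha\beta b(V-U)\big)\Big).$$
- *Normal noise*, used otherwise. Let $\beta'=(1+\varepsilon)^{-1}-\alpha$, which lies in $(0,\beta)$. Set
$$V=W+\mathcal N\big(0,\,1/\beta'-1/\beta\big),\qquad \hat\mu_S=\frac{\alpha U+\beta'V}{\alpha+\beta'}.$$

To specify $b$ and $\pi$, let $Z\sim\mathcal N(0,1)$ and define

$$v(\gamma)=e^{-\gamma/2}\,\mathbb E\big[\operatorname{sech}(\sqrt\gamma Z)\big].$$

Let $\gamma$ be the largest solution of $\gamma v(\gamma)=\varepsilon\alpha/\beta$, and set $b=\sqrt{\gamma/(\alpha\beta)}$. For $x>0$, define

$$R_1(x)=\frac1{x+\beta}+\frac{\beta^2b^2}{(x+\beta)^2}\,v\Big(\frac{b^2\beta x}{x+\beta}\Big),\qquad R_2(x)=\frac1{x+\beta'}.$$

Choose $\pi$ so that $R_S=\pi R_1+(1-\pi)R_2$ satisfies $R_S'(\alpha)=-1/\alpha$. Lemma 5 shows that $\gamma$ exists and that $\pi\in[0,1]$.

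**Combining the rules:** List the nonempty sets of at most $k$ agents as $S_0,\dots,S_{L-1}$. The mechanism uses a constant $\eta\in(0,1]$, given in (3), that depends only on $m$ and $k$.

> **Algorithm 1: $M_k$**
>
> 1. Draw $\omega$ uniformly from $(0,1)$. Give agent $i$ the label $J(y_i)$, where $J(y)=\lfloor\omega+\eta\ln(1+|y|)\rfloor$.
> 2. If the labels are not all equal, return $A_i=y_i$ to each agent $i$.
> 3. Otherwise, let $j$ be the common label. With probability $1/(j+1)$, return $\bar y$ to everyone. With the remaining probability, return $\hat\mu_S$ to everyone, where $S=S_{j\bmod L}$.

**Recommended strategies:** Under $s^\star$, each agent collects $n$ points, submits them unchanged, and uses $A_i$ as her estimate.

**Design choices:** Sign noise leaves two candidates for $W$, and the coalition needs accurate data of its own to tell them apart. Honest agents seldom confuse the two, but the chance of confusion rises quickly as they collect less. Normal noise gives a weaker incentive at the same honest risk. Mixing the two makes the marginal value of data to $S$ equal to its marginal cost.

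The unanimity test stops a coalition from choosing which rule is applied, since a coalition that changes its labels gets back only its own reports. Honest labels also disagree on rare occasions. The occasional release of $\bar y$ pays for this.

**Theorem 1.** *Let $m\ge2$ and $1\le k\le3m/5$. At $s^\star$, the mechanism $M_k$ is (i) $k$-collusion-proof, and in particular NIC, (ii) individually rational, and (iii) approximately efficient, with*

$$\mathrm{PR}(M_k,s^\star)=1+\frac1{\max\{7,\ 2\ln(m/k)\}}\le\frac87.$$

The incentive guarantee is exact, and the mechanism is not told who colludes. The ratio tends to 1 whenever $k=o(m)$.

### 3.1 Proof sketch of Theorem 1

The full proof, in Appendix A, has four steps.

1. *Risk curves.* If $S$ has posterior precision $x$ before it sees $V$, its Bayes risk under its own rule is $R_S(x)$. Honest play has risk $R_S(\alpha)=1+\varepsilon$.
2. *Collection.* The function $R_S$ is convex. Hence the penalty per member, $R_S(x)+x/\alpha$, is smallest at $x=\alpha$, where it equals $2+\varepsilon$.
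3. *Honest play.* Under $s^\star$, the risk in $M_k$ is at most $1+\varepsilon$ at every $\mu$.
4. *Deviations.* Along a suitable sequence of means, the outsiders' labels select $S$ with probability tending to one. So no deviation brings the penalty per member below $2+\varepsilon$.

## 4 Hardness Results

Our first result applies to all mechanisms and profiles, including those with unequal sample sizes or untruthful submissions. It does not assume IR.

**Theorem 2.** *There are absolute constants $c_0>0$, $\alpha_0<1$ and $m_0$ such that the following hold for $m\ge m_0$ and $1\le k\le m$.*

*(i) If $kn\ge\ln(m/k)$, every $k$-collusion-proof pair $(M,s)$ has $\mathrm{PR}(M,s)\ge1+c_0/\ln(em/k)$.*

*(ii) If $k\ge\alpha_0m$, no pair $(M,s)$ is $k$-collusion-proof.*

The condition in (i) lets a coalition reduce its integer sample size by a small fraction. Under this condition, Theorems 1 and 2 show that the optimal ratio is $1+\Theta(1/\ln(m/k))$ throughout $k\le3m/5$.

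Algorithm 1 behaves differently in different parts of the real line. This cannot be avoided. Call $(M,s)$ *equivariant* if adding a constant to all collected points shifts the conditional joint law of the $m$ estimates by that constant. Pooling is equivariant, and so is C3D with its recommended strategies.

**Theorem 3.** *For every $m\ge2$ there is $n_0(m)$ such that, if $n\ge n_0(m)$, no equivariant pair $(M,s)$ is 2-collusion-proof, whatever its penalty ratio.*

Both theorems are proved in Appendix B.

## 5 Conclusion

In the model of [1], honest collection and sharing can be sustained even against a colluding majority. The loss is at most one seventh of the optimal social penalty, and it vanishes at the optimal rate as coalitions become small relative to $m$.

**Future directions:** We have not determined the best constants, nor the exact threshold between $3/5$ and $\alpha_0$. As with NIC in [1], our guarantee allows indifference between honesty and some deviations. It also relies on the maximum risk over all of $\mathbb R$: a coalition may lower its risk at particular means, although it cannot lower its total penalty. We leave open what is possible when agents have a prior or know a bounded range for $\mu$.

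## Appendix A: Proof of Theorem 1

Write $\operatorname{mmse}(\theta\mid\mathcal G)=\mathbb E\operatorname{Var}(\theta\mid\mathcal G)$.

### A.1 The risk curves

**Lemma 4.** *(a) Suppose $\theta\sim\mathcal N(u,1/x)$ and $W\mid\theta\sim\mathcal N(\theta,1/\beta)$. Then $\operatorname{mmse}(\theta\mid V)$ equals $R_1(x)$ under sign noise and $R_2(x)$ under normal noise.*

*(b) Under $s^\star$, the estimate $\hat\mu_S$ has risk $R_1(\alpha)=R_2(\alpha)=1+\varepsilon$ at every $\mu$.*

*Proof.* Let $\phi$ be the standard normal density. For any $g>0$, the variable $\sqrt gB+Z$ has density $\phi(z)e^{-g/2}\cosh(\sqrt gz)$. Given its value $z$, the sign $B$ has mean $\tanh(\sqrt gz)$ and variance $\operatorname{sech}^2(\sqrt gz)$. Therefore $\operatorname{mmse}(B\mid\sqrt gB+Z)=v(g)$. By scaling, if $D\sim\mathcal N(0,1/\tau)$ is independent of $B$, then

$$\mathbb E[D\mid D+bB=z]=z-b\tanh(\tau bz),\qquad \operatorname{mmse}(D\mid D+bB)=b^2v(b^2\tau).\tag{1}$$

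(a) The variable $D=W-u$ has precision $\tau=\beta x/(x+\beta)$. Moreover, $\theta-u$ equals $\beta D/(x+\beta)$ plus an independent centered normal of variance $1/(x+\beta)$. Now (1) gives $R_1$. Under normal noise, $V$ is an observation of precision $\beta'$, which gives $R_2$.

(b) Here $U\sim\mathcal N(\mu,1/\alpha)$ and $W\sim\mathcal N(\mu,1/\beta)$ are independent. So $D=W-U$ has precision $\alpha\beta$ and is independent of $\bar y=U+\beta D\sim\mathcal N(\mu,1)$. Under sign noise, (1) gives

$$\hat\mu_S=\bar y-\beta\big(D-\mathbb E[D\mid D+bB]\big).$$

Its risk is $1+\beta^2b^2v(\gamma)=R_1(\alpha)$, which equals $1+(\beta/\alpha)\gamma v(\gamma)=1+\varepsilon$. Under normal noise the risk is $1/(\alpha+\beta')=1+\varepsilon$. ∎

### A.2 The amount of data collected

**Lemma 5.** *The parameter $\gamma$ exists, $\pi\in[0,1]$, and*

$$R_S(x)+x/\alpha\ge2+\varepsilon\qquad\text{for all }x>0.\tag{2}$$

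*Proof.* **Step 1: $\gamma$ exists and is at least $\gamma_0:=2/\varepsilon-4\alpha/\beta$.** Since $\operatorname{sech}z\ge e^{-z^2/2}$,

$$gv(g)\ge F(g):=\frac{ge^{-g/2}}{\sqrt{1+g}}.$$

The function $gv(g)$ is continuous and tends to 0 as $g\to\infty$. It therefore suffices to find a positive $g\ge\gamma_0$ with $F(g)\ge\varepsilon\alpha/\beta$.

Suppose first that $\varepsilon=1/K$, where $K=\ln(m/k)>7/2$. Take $g=2K$. Then $F(g)\ge e^{-K}\ge\alpha\ge\varepsilon\alpha/\beta$, because $\varepsilon<2/5\le\beta$.

Otherwise $\varepsilon=2/7$. Then $\gamma_0\in[1,7)$ and $\varepsilon\alpha/\beta=(7-\gamma_0)/14\le3/7$. If $\gamma_0\le3/2$, take $g=3/2$, for which $F(g)>0.44>3/7$. If $\gamma_0>3/2$, take $g=\gamma_0$. We check that $F(g)\ge(7-g)/14$ on two intervals.

- On $[3/2,4]$ we have $(7-g)/14\le\frac27e^{(3-g)/4}$. This exponential is below $0.42$ at $g=3/2$ and below $0.23$ at $g=4$. At the same points $F$ exceeds $0.44$ and $0.24$. Since $\ln F$ is concave, $F$ exceeds the exponential on the whole interval.
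- On $[4,7]$ we have $(7-g)/14\le\frac17e^{(5-g)/2}<1.75\,e^{-g/2}<\frac4{\sqrt5}e^{-g/2}\le F(g)$.

**Step 2: slopes.** The function $e^{g/2}v(g)$ is decreasing, so $-v'/v\ge1/2$. Using $\beta^2b^2v(\gamma)=\varepsilon$ and Step 1,

$$-R_1'(\alpha)=1+\varepsilon\Big(2-\frac{v'(\gamma)}{v(\gamma)}\cdot\frac{\gamma\beta}\alpha\Big)\ge1+\varepsilon\Big(2+\frac{\gamma_0\beta}{2\alpha}\Big)=\frac1\alpha.$$

On the other hand, $-R_2'(\alpha)=(1+\varepsilon)^2\le81/49<5/3\le1/\alpha$. Hence $\pi\in[0,1]$.

**Step 3: convexity.** The product formula for $\cosh$ gives

$$\operatorname{sech}(\sqrt gz)=\prod_{j\ge1}\big(1+gz^2/z_j^2\big)^{-1},$$

where $z_1,z_2,\dots$ are the positive zeros of the cosine. Every factor is log-convex in $g$. Products and mixtures preserve log-convexity, so $v$ is log-convex.

Since $v$ is decreasing and $x/(x+\beta)$ is concave, $v(b^2\beta x/(x+\beta))$ is log-convex in $x$. So is $(x+\beta)^{-2}$. Thus $R_1$ is convex, and hence so is $R_S$. Inequality (2) says that $R_S$ lies above its tangent at $\alpha$. ∎

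### A.3 The risk under the recommended strategies

Suppose everyone follows $s^\star$, and let $\xi_i=y_i-\mu$. Generate $\hat\mu_S$ for every listed $S$, independently of $\omega$. Let $\Gamma$ be the largest squared error among these estimates and $y_1,\dots,y_m,\bar y$. The joint law of $(\Gamma,\xi_1,\dots,\xi_m)$ does not depend on $\mu$ and has finite moments of all orders. Define

$$C_0=\mathbb E\Big[\Gamma\sum_i|\xi_i|(1+|\xi_i|)\Big],\qquad \eta=\min\Big\{1,\frac\varepsilon{2C_0}\Big\}.\tag{3}$$

**Lemma 6.** *Under $s^\star$, every agent's risk in $M_k$ is at most $1+\varepsilon$ at every $\mu$.*

*Proof.* Compare $M_k$ with a reference procedure that uses the same randomness but gives every agent the label $J(\mu)$. This label is independent of the data, and $J(\mu)+1\le2+|\mu|$. By Lemma 4(b), the reference procedure has risk

$$1+\varepsilon-\varepsilon\,\mathbb E\frac1{J(\mu)+1}\le1+\varepsilon-\frac\varepsilon{2+|\mu|}.$$

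The two procedures agree unless $J(y_i)\ne J(\mu)$ for some $i$. Conditionally on everything except $\omega$, the probability of this event for a given $i$ is at most

$$\eta\,\big|\ln(1+|y_i|)-\ln(1+|\mu|)\big|\le\frac{\eta|\xi_i|}{1+\min\{|y_i|,|\mu|\}}\le\frac{\eta|\xi_i|(1+|\xi_i|)}{1+|\mu|}.$$

The squared error in $M_k$ never exceeds $\Gamma$. Its risk therefore exceeds the reference risk by at most $\eta C_0/(1+|\mu|)\le\varepsilon/(2+|\mu|)$. ∎

### A.4 Joint deviations

**Lemma 7.** *If $1\le|S|\le k$ and all other agents follow $s^\star$, every joint deviation of $S$ has total penalty at least $|S|(2+\varepsilon)$.*

*Proof.* Let $S=S_\ell$. For $r\ge1$, put $j_r=\ell+rL$ and $\mu_r=e^{j_r/\eta}-1$. Fix $\nu>0$ and consider the prior $\mu=\mu_r+\theta$, where $\theta\sim\mathcal N(0,1/\nu)$. Use the same $\theta$, sampling errors and auxiliary randomness for all $r$.

For each outsider $i$, almost surely,

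$$\eta\ln(1+|y_i|)-j_r=\eta\ln\frac{1+|\mu_r+\theta+\xi_i|}{1+\mu_r}\longrightarrow0.$$

Since $\omega\in(0,1)$, her label is eventually $j_r$. Implement the coin in line 3 with an independent uniform variable $\omega'$, releasing $\bar y$ when $\omega'\le1/(j+1)$. Let $E_r$ be the event that all outsiders have label $j_r$ and that $\omega'>1/(j_r+1)$. Then $\Pr(E_r)\to1$.

Let $\mathcal G$ be the $\sigma$-field generated by:

- the coalition's randomness, including $q$, and its sample points minus $\mu_r$;
- the variable $\omega$;
- the type of noise in the rule for $S$, and $V-\mu_r$.

This $\sigma$-field does not depend on $r$. Put $x=q/N$. Given the coalition's own data, $\theta$ is normal with precision $x+\nu$. Lemma 4(a) therefore gives

$$\operatorname{mmse}(\theta\mid\mathcal G)=\mathbb E\,R_S(x+\nu).$$

There is at least one outsider, so only two things can happen on $E_r$. If every member's report has label $j_r$, all members receive $\hat\mu_S$. Otherwise each member receives her own reported mean. Both the case that occurs and the resulting allocations are determined by $\mathcal G$. Hence any member's estimate equals $\mu_r+H_r$ on $E_r$, for some $\mathcal G$-measurable $H_r$.

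Let $[\cdot]_T$ denote projection onto $[-T,T]$. That member's maximum risk is at least her Bayes risk, which is at least

$$\mathbb E\big[([H_r]_T-[\theta]_T)^2;E_r\big]\ge\operatorname{mmse}([\theta]_T\mid\mathcal G)-4T^2\Pr(E_r^c).$$

Let $r\to\infty$ and then $T\to\infty$. Since $[\theta]_T\to\theta$ in $L^2$, her maximum risk is at least $\mathbb E\,R_S(x+\nu)$.

The collection cost is $\mathbb Eq/n=|S|\,\mathbb Ex/\alpha$. By (2), the total penalty is at least

$$|S|\;\mathbb E\big[R_S(x+\nu)+x/\alpha\big]\ge|S|(2+\varepsilon-\nu/\alpha).$$

Letting $\nu\to0$ completes the proof. ∎

**Proof of Theorem 1.** Lemma 6 gives $p_i(M_k,s^\star)\le2+\varepsilon$. Lemma 7, applied to $S=\{i\}$ playing $s_i^\star$, gives equality. Part (i) now follows from Lemma 7. Part (ii) holds because $2+\varepsilon\le16/7<2\sqrt2$. Finally, $\mathrm{PR}=1+\varepsilon/2$, which is (iii). ∎

## Appendix B: Proofs of the hardness results

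### B.1 Two deviations available in every mechanism

**Working apart.** A coalition $S$ can collect $\lceil N\sqrt{|S|/m}\rceil$ points and use their mean. So, if $(M,s)$ is $k$-collusion-proof and $1\le|S|\le k$,

$$\sum_{i\in S}p_i(M,s)\le2\sqrt{|S|m}+1.\tag{4}$$

**Simulating a larger sample.** Suppose $S$ is prescribed $q\ge1$ points in total, and let $\lambda\in[1/2,1]$. The coalition can proceed as follows.

1. Collect only $\lceil\lambda q\rceil$ points. This saves at least $((1-\lambda)q-1)/n$.
2. Add normal noise to their mean to obtain $U\sim\mathcal N(\mu,\sigma^2/(\lambda q))$.
3. Add $U$ to the centered residuals of $q$ artificial $\mathcal N(0,\sigma^2)$ draws, and run the prescribed strategies on the resulting points.

In both the honest and the simulated run, let $U$ be the mean of the $q$ points used, and let $Z=\sqrt q(U-\mu)/\sigma$. A normal sample mean is independent of its residuals. So the law of the simulated run has the following density with respect to the honest run:

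$$\Lambda=\sqrt\lambda\,e^{(1-\lambda)Z^2/2}.$$

Let $d$ be an estimate computed in the simulated run, and let $T\ge1$. Project $d$ onto the interval $U\pm T\sigma/\sqrt q$. If $|Z|\le T$, this interval contains $\mu$, so the error does not increase. Otherwise the error is at most $2|Z|\sigma/\sqrt q$. The simulated $Z$ is centered normal with variance at most 2. Hence the projected estimate has risk at most

$$\mathbb E_\mu\big[\Lambda(d-\mu)^2;\,|Z|\le T\big]+O\Big(\frac{\sigma^2}q\,Te^{-T^2/4}\Big).\tag{5}$$

The implied constant is absolute. Here and below, expectations refer to the honest run.

### B.2 Proof of Theorem 2

Write $\sum_in_i=tN$, and write agent $i$'s maximum risk as $(1+\delta_i)/t$, where $\delta_i\ge0$. The next lemma says that a nearly efficient mechanism cannot punish a slightly smaller sample by much.

**Lemma 8.** *There are absolute constants $C\ge1$ and $K_0$ with the following property. Let $K\ge K_0$, and suppose $S$ is prescribed a fraction $a\in[e^{-K}/2,\,6e^{-K/2}]$ of all points. After simulating with $\lambda=1-5/K$, each member $i$ has an estimate with maximum risk at most $(1+C\delta_i+CK^{-2})/t$.*

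*Proof.* Rescale so that the mean $\bar X$ of all points has variance 1. Then $\sigma^2/q=1/a$, and the prescribed estimate $h=h_i$ has risk at most $1+\delta$, where $\delta=\delta_i$. Put

$$\Xi=\bar X-\mu,\qquad g=h-\bar X,\qquad u(\mu)=\mathbb E_\mu g,\qquad w(\mu)=\mathbb E_\mu g^2.$$

The functions $u$ and $w$ are bounded, and $u'(\mu)=\mathbb E_\mu[\Xi g]$. Expanding the risk of $h$ gives

$$2u'+w\le\delta.\tag{6}$$

The difficulty is that $w$ can be much larger than $\delta$ at some means. We will correct $h$ so that all terms in $w$ cancel.

**Step 1: $|u|\le\sqrt\delta$.** Since $w\ge u^2$, we have $2u'\le\delta-u^2$. If $u(\mu_0)<-\sqrt\delta$, then to the right of $\mu_0$ the function $u$ decreases at a rate bounded away from zero. This contradicts boundedness. If $u(\mu_0)>\sqrt\delta$, the symmetric argument applies to the left of $\mu_0$.

**Step 2: the correction.** Let $\phi_j$ be the $\mathcal N(0,j)$ density. Set $A=e^{20}$ and $\kappa=4(A+1)$, and define

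$$\psi=\kappa\,(u*\phi_1),\qquad d=h+\psi(h),\qquad G=d-\bar X.$$

The coalition can compute $\psi$ from $(M,s)$. By Step 1, both $|\psi|$ and $|\psi'|$ are at most $\kappa\sqrt\delta$.

By sufficiency, $w=w_0*\phi_1$, where $w_0(z)=\mathbb E[g^2\mid\bar X=z]\ge0$ does not depend on $\mu$. Since $\phi_3\ge\phi_1/2$, it follows that $w*\phi_2\ge w/2$. Gaussian integration by parts and (6) now give

$$2\mathbb E_\mu[\Xi\psi(\bar X)]=2\kappa\,(u'*\phi_2)(\mu)\le\kappa(\delta-w/2).$$

The Lipschitz bound on $\psi$ gives

$$2\mathbb E_\mu\big[\Xi(\psi(h)-\psi(\bar X))\big]\le2\kappa\sqrt{\delta w}\le w+\kappa^2\delta.$$

Adding these two bounds to $2\mathbb E_\mu[\Xi g]\le\delta-w$ yields

$$2\mathbb E_\mu[\Xi G]\le(1+\kappa+\kappa^2)\delta-\kappa w/2.$$

Also $\mathbb E_\mu G^2\le2w+2\kappa^2\delta$. Therefore

$$2\mathbb E_\mu[\Xi G]+(A+1)\,\mathbb E_\mu G^2\le(1+\kappa+\kappa^2+\kappa^3/2)\,\delta.\tag{7}$$

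**Step 3: change of measure.** Apply (5) with $T^2=8K$. Its error term is $O(\sqrt Ke^{-K})=O(K^{-2})$.

Let $I$ be the indicator of $\{|Z|\le T\}$. On this event $\Lambda\le A$, and $|\Lambda-1|\le A|\ln\Lambda|\le5A(1+Z^2)/K$. Both $Z$ and $\Xi$ are standard normal, and $\Pr(|Z|>T)\le2e^{-4K}$. By Cauchy–Schwarz,

$$\mathbb E_\mu\big[(\Lambda I-1)^2\Xi^2\big]=O(K^{-2}).$$

Moreover, $\Xi=\sqrt aZ+\sqrt{1-a}Z'$ for a standard normal $Z'$ independent of $Z$. Thus $\mathbb E_\mu[\Lambda\Xi^2]=a/\lambda+1-a=1+O(K^{-2})$.

Finally, $2(\Lambda I-1)\Xi G\le(\Lambda I-1)^2\Xi^2+G^2$. Combining these facts,

$$\mathbb E_\mu\big[\Lambda I(\Xi+G)^2\big]\le1+O(K^{-2})+2\mathbb E_\mu[\Xi G]+(A+1)\,\mathbb E_\mu G^2.$$

Since $d-\mu=\Xi+G$, inequality (7) proves the lemma, uniformly in $\mu$. ∎

**Proof of (i).** Enlarge $K_0$ so that $K_0\ge16C$. Suppose first that $K=\ln(m/k)\ge K_0$. We may assume that $\mathrm{PR}\le5/4$. Let $\bar\delta$ be the average of the $\delta_i$. Then

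$$2\,\mathrm{PR}=t+(1+\bar\delta)/t.$$

Hence $t\in[1/2,2]$ and $\mathrm{PR}-1\ge\bar\delta/4$.

For $|S|=k$, let $a_S$ be the fraction of all points prescribed to $S$. Its collection cost is $mta_S$, so (4) gives $a_S\le6e^{-K/2}$.

Suppose that $a_S\ge e^{-K}/2$. Then $S$ is prescribed $q=a_StN\ge kn/4\ge K/4$ points. The deviation in Lemma 8 saves at least

$$\frac{5q/K-1}n\ge\frac q{Kn}=\frac{mta_S}K.$$

By collusion-proofness, this saving is at most $(C/t)\sum_{i\in S}(\delta_i+K^{-2})$. If instead $a_S<e^{-K}/2$, then $ma_S<k/2$. In both cases,

$$ma_S\le\frac k2+4CK\sum_{i\in S}(\delta_i+K^{-2}).$$

Averaging over all sets of size $k$ gives $k\le k/2+4CKk(\bar\delta+K^{-2})$. Thus

$$\bar\delta\ge\frac1{8CK}-\frac1{K^2}\ge\frac1{16CK},\qquad\text{and so}\qquad \mathrm{PR}\ge1+\frac1{64CK}.$$

If $\ln(m/k)<K_0$, apply this bound to $k'=\lfloor me^{-K_0}\rfloor\le k$. For large enough $m_0$ we have $K_0\le\ln(m/k')\le K_0+1\le k'n$. So (i) holds in all cases with $c_0=1/(64C(K_0+1))$. ∎

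**Proof of (ii).** Averaging (4) over sets of size $k$ gives $\mathrm{PR}\le\sqrt{m/k}+1/(2k)$. If $k\ge m/e$, the condition in (i) holds automatically, so $\mathrm{PR}\ge1+c_0/2$. These bounds are incompatible for $k\ge\alpha_0m$, once $\alpha_0$ is close enough to 1 and $m_0$ is large enough. ∎

### B.3 Proof of Theorem 3

Suppose $(M,s)$ is equivariant and 2-collusion-proof. All risks are constant in $\mu$, and by (4) they are at most $2\sqrt m+1$. In particular, the number $tN$ of collected points is positive. Below, $m$ is fixed, and $o(\cdot)$ refers to $n\to\infty$, uniformly over such pairs $(M,s)$.

**Step 1: all agents have the same estimate.** If agents $i$ and $j$ both switch to $(h_i+h_j)/2$, their total risk falls by $\mathbb E(h_i-h_j)^2/2$. So all estimates almost surely equal a common $h$. Let $Q=(h-\mu)^2$ and $R=\mathbb EQ$. Then $1/t\le R\le2\sqrt m+1$.

**Step 2: disagreement between two agents cannot be punished.** In this step and the next, indices range over agents with $n_i>0$. Let $U_i$ be agent $i$'s sample mean, and put

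$$a_i=\frac{n_i}{tN},\qquad Z_i=\frac{\sqrt{n_i}(U_i-\mu)}\sigma,\qquad \Delta_{ij}=\sqrt{a_j}Z_i-\sqrt{a_i}Z_j=\sqrt{ta_ia_j}\,(U_i-U_j).$$

The data of the pair $\{i,j\}$ decomposes into three independent parts: its pooled mean, the two vectors of residuals, and $\Delta_{ij}$. By equivariance, $\mathbb E[Q\mid\Delta_{ij}]$ does not depend on $\mu$.

If this conditional expectation were not almost surely constant, some set $H$ of positive probability would satisfy $\mathbb E[Q\mid\Delta_{ij}\in H]<R$. The pair could replace $\Delta_{ij}$ by a fresh draw conditioned on $H$ and run its strategies on the altered data. Both risks would fall at no cost. Hence $\mathbb E[Q\mid\Delta_{ij}]=R$, and so $\operatorname{Cov}(Q,\Delta_{ij}^2)=0$.

Let $\bar X$ be the mean of all points, and let $\Xi=\sqrt t(\bar X-\mu)=\sum_i\sqrt{a_i}Z_i$. By equivariance, $h-\bar X$ is independent of $\Xi$. Expanding $Q=(\Xi/\sqrt t+h-\bar X)^2$ gives $\operatorname{Cov}(Q,\Xi^2)=2/t$. Lagrange's identity $\sum_iZ_i^2=\Xi^2+\sum_{i<j}\Delta_{ij}^2$ then yields

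$$\sum_i\operatorname{Cov}(Q,Z_i^2)=2/t.\tag{8}$$

**Step 3: the common risk is large.** Let agent $i$ alone use the simulation of §B.1 with $d=h$, $T=\ln n$ and $\lambda=1-\tau$, where $\tau=n^{-1/2}$. For large $n$, on the event $|Z_i|\le T$,

$$\Lambda\le e^{\tau(Z_i^2-1)/2}\le1+\tfrac\tau2(Z_i^2-1)+\tau^2T^4.$$

The right side is nonnegative everywhere. So (5) bounds her new risk by $R+\frac\tau2\operatorname{Cov}(Q,Z_i^2)+o(\tau)$. She saves at least $(\tau n_i-1)/n$. Since the deviation is not profitable,

$$n_i/n\le\tfrac12\operatorname{Cov}(Q,Z_i^2)+o(1).$$

Summing over $i$ and using (8) gives $mt\le1/t+o(1)$. Since $1/t\le R\le2\sqrt m+1$, we conclude that $R^2\ge m-o(1)$.

**Step 4: a profitable deviation.** Let any two agents follow $s$, but also buy one extra point $x$ and keep it private. Both use the estimate $(Nh+Rx)/(N+R)$, whose risk is $NR/(N+R)$. Their total risk falls by $2R^2/(N+R)$, at a cost of $1/n$. This is a strict gain whenever $2R^2>m+R/n$. By Step 3, that inequality holds for all sufficiently large $n$, contradicting 2-collusion-proofness. ∎
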